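# On the Sample Size Needed by Classifiers Based on Euclidean Distances in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Popular classifiers based on Euclidean distances fail in high dimensions when two populations share their first two moments. Coordinatewise classifiers can be perfect in the same problems with two observations per class. We show that no method of processing the distances closes this gap. For smooth populations made of independent blocks of bounded size, we prove a universality theorem for *every* distance based classifier. When the sample size $n$ is small relative to the dimension $p$, such a classifier responds to the law of the test point only through its mean, its covariance and the variance of its squared length. This gives the exact limit of the best attainable misclassification probability for populations with equal means and covariances. It also shows that order $p$ observations are necessary and sufficient for perfect classification. The order is sharp for populations with a Gaussian component, and sharp up to a power of $\log p$ for analytic densities such as Student's $t$. We need slightly more than five moments, or slightly more than four in the absence of skewness. The exponent four cannot be lowered.

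## 1 INTRODUCTION

Let $\mathbf X_1,\dots,\mathbf X_{n_1}$ and $\mathbf Y_1,\dots,\mathbf Y_{n_2}$ be independent samples from distributions $\mathbf F_1$ and $\mathbf F_2$ on $\mathbb R^p$, and put $n=n_1+n_2$. Write $\boldsymbol\mu_j$ and $\Sigma_j$ for the mean and covariance of $\mathbf F_j$. An independent test point $\mathbf Z$ comes from $\mathbf F_j$ with a fixed probability $\pi_j>0$. A classifier achieves *perfect classification* if its misclassification probability tends to $0$ as $p\to\infty$.

We ask how large $n$ must be if the classifier sees only the Euclidean distances (EDs) among the $n+1$ points. For regular populations that have different marginals but the same mean and covariance, the answer is as follows.

> With access to the coordinates, two observations per class suffice.
>
> With access to the distances only, order $p$ observations are necessary and sufficient.

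### 1.1 Literature Review

Hall et al. (2005) described the geometry of high dimension, low sample size (HDLSS) data, where $n$ is fixed. They showed that several ED based classifiers are controlled by location and scale. Chan and Hall (2009) introduced scale adjustments. Roy et al. (2022a), the starting point of this article, and Roy et al. (2022b) replaced ED by averages of coordinatewise dissimilarities. Their classifiers are perfect with $n_1=n_2=2$ when the marginals differ on average. Their motivation is the view that ED based methods cannot see beyond two moments.

The support for this view comes mostly from studies of particular procedures:

- kernel matrices (El Karoui, 2010);
- energy and kernel statistics (Chakraborty and Zhang, 2021; Zhu and Shao, 2021; Yan and Zhang, 2023);
- empirical risk minimizers (Montanari and Saeed, 2022).

These results do not exclude a cleverer use of the distances.

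Three lines of work concern arbitrary procedures, and they are the closest to ours. Ng (2004) and Li et al. (2021) constructed hard problems for rotation invariant learners, in which the classes differ in their first or second moments. Székely et al. (2024) showed that detecting a *single* hidden non-Gaussian direction takes about $p$ observations. In our problem all $p$ coordinates can be informative. Finally, Bubeck and Ganguly (2018) proved that the off-diagonal Gram matrix of i.i.d. log-concave entries is close to a Gaussian matrix in total variation when $n^3\log^2p=o(p)$. This range is optimal up to the logarithm, so that approximation stops near $n=p^{1/3}$.

### 1.2 Motivation

In both examples below, the coordinates are i.i.d.

**Example 1** (Roy et al., 2022b) $X_{1k}\sim N(0,5/3)$ and $Y_{1k}\sim t_5$.

**Example 2** $X_{1k}\sim\zeta+(V-1)$ and $Y_{1k}\sim\zeta-(V-1)$, where $\zeta\sim N(0,1)$ and $V$ is an independent standard exponential variable.

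The means and covariances agree in both examples. Yet the distances are not free of higher moments. In Example 1, their fluctuations reveal that the two training samples have different kurtosis once $n_1,n_2\to\infty$. A lower bound therefore cannot be proved by replacing the training data with Gaussian data. We must show that what the distances reveal about the training data does not help with the test point.

### 1.3 Our Contribution

We prove

- a universality theorem for all ED based classifiers (Theorem 3.1);
- an exact formula for the best limiting misclassification probability (Theorem 3.2);
- matching bounds of order $p$ on the sample size for perfect classification (Theorem 3.3 and Corollary 3.4).

With equal priors, the best limiting error in Example 1 is about $33.9\%$ throughout the range $1\ll n\ll p/\log^6p$. In Example 2, it is $50\%$ for every $n=o(p)$.

Section 2 gives the assumptions and two classifiers. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Supplementary A.

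## 2 METHODOLOGY

A classifier is *ED based* if its probability of choosing class 1 is a measurable function of the distance matrix of $(\mathbf X_1,\dots,\mathbf X_{n_1},\mathbf Y_1,\dots,\mathbf Y_{n_2},\mathbf Z)$. This function may depend on $\mathbf F_1$ and $\mathbf F_2$, and there is no limit on computation. Nearest neighbor rules, average distance rules and support vector machines with radial kernels are examples. Let $\Delta^*$ be the infimum of the misclassification probability over all ED based classifiers.

Fix positive constants $d,K,\sigma_0,L$ and $\alpha>4$. For each $p$, fix a partition of the coordinates into blocks of size at most $d$. Let $\mathcal P$ consist of the distributions on $\mathbb R^p$ satisfying the following two assumptions.

**A1.** The blocks are independent, and the norm of each block has $\alpha$-th moment at most $K$. If $\alpha\le5$, all third central moments, including mixed ones, vanish.

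**A2.** Each block satisfies one of the following.

- (a) It is the sum of a random vector and an independent $N(0,\sigma_0^2I)$ vector.
- (b) It has a smooth density $f$ with $|\partial^af|\le L^{|a|}|a|!\,f$ for every multi-index $a$.

Let $\mathcal P_0\subset\mathcal P$ be the subclass in which every block satisfies (a). Condition (a) allows any signal measured with a fixed amount of Gaussian noise, however small. Cauchy's estimates show that the Student and logistic densities satisfy (b). Since distances are rotation invariant, it is enough that the assumptions hold in some orthonormal basis common to both classes.

For $\mathbf H\in\mathcal P$, define
$$\kappa(\mathbf H)=p^{-1}\operatorname{Var}\|\mathbf Z-\mathrm E\mathbf Z\|^2,\qquad \mathbf Z\sim\mathbf H .$$
The blocks have uniformly bounded densities and moments. Hence $\kappa(\mathbf H)$ and $p^{-1}\operatorname{tr}\operatorname{Cov}(\mathbf Z)$ are bounded away from $0$ and $\infty$ on $\mathcal P$.

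### 2.1 A Classifier Based on Length

Suppose that $\boldsymbol\mu_1=\boldsymbol\mu_2$, $\Sigma_1=\Sigma_2=\Sigma$ and $\kappa(\mathbf F_j)\to\kappa_j$. Let $\bar{\mathbf X}$ be the mean of the pooled training sample, and put
$$T(\mathbf z)=p^{-1/2}\big\{\|\mathbf z-\bar{\mathbf X}\|^2-(1+1/n)\operatorname{tr}\Sigma\big\}.$$
Write $\phi_\kappa$ for the $N(0,\kappa)$ density. The oracle classifier $\delta_L$ chooses class 1 if $\pi_1\phi_{\kappa_1}(T(\mathbf z))\ge\pi_2\phi_{\kappa_2}(T(\mathbf z))$. It is ED based, and it ignores the training labels.

### 2.2 A Classifier Based on a Learned Rotation

For an orthogonal matrix $O$ with rows $o_k^\top$, define
$$\bar h_O(\mathbf x,\mathbf y)=\frac1p\sum_{k=1}^p\exp\Big[-\tfrac12\{o_k^\top(\mathbf x-\mathbf y)\}^2\Big].$$
Let $T^O_{jj'}$ be the average of $\bar h_O$ over all $n_jn_{j'}$ pairs from classes $j$ and $j'$. Let $T_j^O(\mathbf z)$ be the average of $\bar h_O(\cdot,\mathbf z)$ over class $j$. Choose a measurable maximizer $\hat O$ of $T^O_{11}-2T^O_{12}+T^O_{22}$, and set
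$$\delta_R(\mathbf z)=\arg\min_j\big\{T^{\hat O}_{jj}-2T_j^{\hat O}(\mathbf z)\big\}.$$
This is a coordinatewise rule in the style of Roy et al. (2022a,b), used in a basis found by projection pursuit. Before applying it, we center all points at $\bar{\mathbf X}$ and apply an independent uniformly random orthogonal map. The law of the resulting configuration depends only on the distances, so $\delta_R$ is ED based.

## 3 ASYMPTOTIC PROPERTIES

### 3.1 Asymptotic Behavior When $n$ Is Small Relative to $p$

Let $(\mathcal Q,\ell_p)$ denote either $(\mathcal P_0,1)$ or $(\mathcal P,\log^6p)$. Throughout, $\zeta\sim N(0,1)$.

**Theorem 3.1** *Suppose $\mathbf F_1,\mathbf F_2\in\mathcal Q$ and $n(1+\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2)=o(p/\ell_p)$. Fix $j\in\{1,2\}$. For every sequence of ED based classifiers $\delta$, there are functions $\varphi_p:\mathbb R\to[0,1]$ such that*
$$\sup_{\mathbf H}\Big|\mathrm P[\delta(\mathbf Z)=1\mid\mathbf Z\sim\mathbf H]-\mathrm E\varphi_p\big(\sqrt{\kappa(\mathbf H)}\,\zeta\big)\Big|\to0 .$$
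*The supremum is over all $\mathbf H\in\mathcal Q$ with mean $\boldsymbol\mu_j$ and covariance $\Sigma_j$.*

Thus everything beyond the first two moments of the test distribution enters through one number. The matrices $\Sigma_1$ and $\Sigma_2$ need not agree.

The condition on the means excludes only easy problems. Suppose $n_1\asymp n_2$ and $n_j\ge2$. The scale-adjusted average distance discriminant has mean $\pm\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2$ and variance $O(\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2+p/n)$. It is therefore already perfect when $\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2\gg\sqrt{p/n}$.

The proof covers every function of the Gram matrix of the points centered at $\boldsymbol\mu_j$. When $\boldsymbol\mu_j=0$, it therefore covers all orthogonally invariant rules. These include the classifier $\delta_0$ of Roy et al. (2022a), and fully connected neural networks trained by gradient descent from an isotropic Gaussian initialization.

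**Theorem 3.2** *Suppose $\mathbf F_1,\mathbf F_2\in\mathcal Q$ have the same mean and covariance, and $\kappa(\mathbf F_j)\to\kappa_j$. If $n=o(p/\ell_p)$, then*
$$\liminf_{p\to\infty}\Delta^*\ \ge\ e_*:=\int\min\{\pi_1\phi_{\kappa_1}(x),\pi_2\phi_{\kappa_2}(x)\}\,dx\ >0 .$$
*If also $n\to\infty$, then $\Delta^*\to e_*$, and $\delta_L$ attains this limit.*

In this range, an oracle gains nothing from the training labels. In Example 1, $\kappa_2=4\kappa_1$, which gives $e_*\approx0.339$ for equal priors. In Example 2, $\kappa_1=\kappa_2$, so $e_*=\min\{\pi_1,\pi_2\}$.

The proof leaves the training data unchanged. It replaces the test point one block at a time, in the manner of Lindeberg (see Chatterjee, 2006), and keeps track of its squared length separately. There may be $p$ blocks, so a replacement can cost only $o(1/p)$ in total variation on average. We reach this accuracy by hiding each block in a random subspace of the Gaussian noise. Blocks that contain outlying training values are treated by a separate argument.

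### 3.2 Asymptotic Behavior When $n$ Is of Order $p$

Let
$$h(u,v)=\frac1{2\pi}\sin^{-1}\frac{1+uv}{\sqrt{(1+u^2)(1+v^2)}},\qquad \tau_k=\mathrm E\big[h(X_{1k},X_{2k})-2h(X_{1k},Y_{1k})+h(Y_{1k},Y_{2k})\big].$$
We use the separation condition of Roy et al. (2022a).

**A3.** $\liminf_p\,p^{-1}\sum_{k=1}^p\tau_k>0$.

Under A1 and A3, their Theorem 3.2 gives perfect classification with $n_1=n_2=2$.

**Theorem 3.3** *Suppose $\mathbf F_1$ and $\mathbf F_2$ satisfy A1 and A3. There is a constant $C$ such that $\delta_R$ achieves perfect classification whenever $\min\{n_1,n_2\}\ge Cp$.*

**Corollary 3.4** *Suppose $\mathbf F_1,\mathbf F_2\in\mathcal P_0$ have the same mean and covariance and satisfy A3. There are constants $0<c<C<\infty$ such that*

*(a) $\liminf\Delta^*>0$ if $n\le cp$;*

*(b) $\Delta^*\to0$ if $\min\{n_1,n_2\}\ge Cp$.*

These bounds hold for each such sequence of populations, and not just in the worst case.

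### 3.3 Role of the Moment Condition

**Proposition 3.5** *Let $2<\nu<4$. Suppose the coordinates are i.i.d. $N(0,\nu/(\nu-2))$ under $\mathbf F_1$ and i.i.d. $t_\nu$ under $\mathbf F_2$. Then $\Delta^*\to0$ with $n_1=2$.*

These populations satisfy A2, are symmetric, and share their mean and covariance. Hence the lower bounds fail if only $\alpha<4$ moments are assumed.

## 4 CONCLUDING REMARKS

For the populations studied here, passing from Euclidean distances to coordinatewise dissimilarities reduces the required sample size from order $p$ to a constant. No choice of radial kernel, neighborhood size or learning algorithm can substitute for this step.

Some questions remain open.

- Under A2(b), our bounds leave a factor $\log^6p$.
- Skewed populations with $4<\alpha\le5$ are excluded by A1. For them, the proof gives Theorems 3.1 and 3.2 under the extra condition $n\le p^\gamma$ for some $\gamma<(\alpha-1)/4$; see (A.9).
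- We do not treat nonsmooth densities or general mixing sequences.
- Computing $\delta_R$ requires a nonconvex optimization, and we make no claim about its speed.

---

# Supplementary Material

## A MATHEMATICAL DETAILS AND PROOFS

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_1$ for the total variation norm of a signed measure. The symbol $\lesssim$ hides constants that depend only on $d,\alpha,K,\sigma_0,L$. A quantity is *negligible* if it is $O(p^{-m})$ for every $m$. All statements are for large $p$, and all bounds are uniform in $\delta$ and $\mathbf H$.

Until the end of the proof of Theorem 3.1, we use the following normalization. Assume $\alpha\le6$, which loses nothing. Translate so that $\boldsymbol\mu_j=0$. Rescale so that the norm of every block of $\mathbf F_1,\mathbf F_2,\mathbf H$ has $\alpha$-th moment at most $1/2$. Put $N=n(1+\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2)$. The data form an $(n+1)\times p$ matrix whose last row is the test point.

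### A.1 Extracting Gaussian Noise

**Lemma A.1** *There is a sequence $\sigma=\sigma_p$ such that*
$$\sigma\to0,\qquad \sigma\ge1/\log p,\qquad N=o(\sigma^{12}p),\tag{A.1}$$
*and the data matrix is within $o(1)$ in total variation of $U+\sqrt2\sigma\Xi$. Here $\Xi$ has i.i.d. $N(0,1)$ entries and is independent of $U$. All blocks of all rows of $U$ are independent, and their norms have $\alpha$-th moment at most $1$. The approximation preserves moments up to order four.*

**Proof** For $\mathcal Q=\mathcal P_0$, take $\sigma=\max\{1/\log p,(N/p)^{1/24}\}$. The representation is then exact, and Jensen's inequality gives the moment bound.

For $\mathcal Q=\mathcal P$, we use the reverse heat flow of Erdős et al. (2010). Put $J=\lceil3\log p\rceil$ and $\sigma^2=1/(8dL^2J)$, so that (A.1) holds. Blocks satisfying A2(a) are treated as before. For a density $f$ satisfying A2(b), let $\mathcal L$ be the Laplacian and set
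$$f_s=\sum_{m<J}(-s)^m\mathcal L^mf/m!.$$
For $1\le m\le J$,
$$\sigma^{2m}|\mathcal L^mf|/m!\le(2m\sigma^2dL^2)^mf\le4^{-m}f .$$
Thus $f_{\sigma^2}$ lies between $2f/3$ and $4f/3$. It integrates to one, since $\int\mathcal L^mf=0$ for $m\ge1$. We take it as the density of the block of $U$.

The operator $e^{\sigma^2\mathcal L}$ adds $N(0,2\sigma^2I)$ noise, and
$$\frac{d}{ds}e^{s\mathcal L}f_s=\frac{(-s)^{J-1}}{(J-1)!}\,e^{s\mathcal L}\mathcal L^Jf .$$
Hence $\|e^{\sigma^2\mathcal L}f_{\sigma^2}-f\|_1\le4^{-J}\le p^{-4}$. By integration by parts, the right side of the last display annihilates polynomials of degree at most four, so these moments are preserved. There are at most $(n+1)p$ blocks, so the total error is $o(1)$. □

Let $\chi=1$ if $\alpha>5$, and $\chi=0$ otherwise. Fix $\epsilon>0$ with $\alpha(1/4-\epsilon)>1+\chi/4$, and define
$$B=p^{1/4-\epsilon},\qquad q=\lfloor p/3\rfloor,\qquad R=\sigma^4q/(11d^2).$$
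Then
$$N=o(R),\qquad B^4\le Rp^{-3\epsilon},\qquad p^{1+\chi/4}B^{-\alpha}\to0.\tag{A.2}$$

The classifier chooses class 1 with a probability $\Phi\in[0,1]$ that is a function of the Gram matrix of the data. For a positive semidefinite matrix $\Gamma$ of order $n+1$, put
$$\Psi(\Gamma)=\mathrm E\,\Phi\big((A+\sqrt2\sigma\Xi)(A+\sqrt2\sigma\Xi)^\top\big),$$
where $A$ is any $(n+1)\times p$ matrix with $AA^\top=\Gamma$. Two such matrices differ by an orthogonal factor on the right, so the choice does not matter. Put $\Psi(\Gamma)=0$ for all other symmetric $\Gamma$. We have to approximate $\mathrm E\Psi(UU^\top)$.

### A.2 Hiding One Block in the Noise

Consider a block of size $d'\le d$. Let $\Theta$ be a uniformly distributed $q\times d'$ matrix with orthonormal columns. For an $(n+1)\times d'$ matrix $S$, let $\mathcal M_S$ be the law of $S\Theta^\top+\sqrt2\sigma\Xi$, where $\Xi$ now has $q$ columns. For a finite signed measure $D$ on such matrices, define
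$$\|D\|_*=\Big\|\int\mathcal M_S\,D(dS)\Big\|_1\le\|D\|_1 .$$
The next lemma is a form of the classical reduction of the noncentral Wishart law (Anderson, 1946).

**Lemma A.2** *If $\Lambda$ is positive semidefinite, then*
$$\Big|\iint\Psi(\Lambda+S_1S_1^\top+S_2S_2^\top)\,D_1(dS_1)D_2(dS_2)\Big|\le\|D_1\|_*\|D_2\|_* .$$

**Proof** Take $A=[\Lambda^{1/2},\,S_1\Theta_1^\top,\,S_2\Theta_2^\top,\,0]$ with independent copies $\Theta_1,\Theta_2$ of $\Theta$. This is possible because $n+1+2q\le p$. The value of $\Psi$ is then the integral against $\mathcal M_{S_1}\otimes\mathcal M_{S_2}$ of a $[0,1]$-valued function that does not depend on $S_1,S_2$. □

We first bound $\|\cdot\|_*$ by the truncated second moment method for spiked matrices (Banks et al., 2018; Perry et al., 2018). Let $\Theta'$ be an independent copy of $\Theta$, and put $t=\Theta^\top\Theta'/\sigma^2$. Then $t$ and $-t$ have the same law.

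Each entry of $\Theta^\top\Theta'$ has $2m$-th moment at most $(2m-1)!!/q^m$. Jensen's inequality over the at most $d^2$ entries gives
$$\mathrm Ee^{4R\|t\|^2}\le2,\qquad\text{and hence}\qquad \mathrm E\big[\|t\|^me^{2R\|t\|^2}\big]\lesssim R^{-m/2}\quad(0\le m\le6).\tag{A.3}$$

Let $L_{S,\Theta}$ be the likelihood ratio of $S\Theta^\top+\sigma\Xi$ against $\sigma\Xi$, for fixed $S$ and $\Theta$. Write $\mathrm E_0$ for expectation under $\sigma\Xi$, and $s_i^\top$ for the rows of $S$. Then
$$\mathrm E_0[L_{S,\Theta}L_{S',\Theta'}]=\exp\Big(\sum_is_i^\top ts_i'\Big).\tag{A.4}$$
Adding noise contracts total variation. The Cauchy–Schwarz inequality therefore gives
$$\|D\|_*^2\le\mathrm E\iint\exp\Big(\sum_is_i^\top ts_i'\Big)D(dS)D(dS').\tag{A.5}$$

Call a law $\nu$ on $n\times d'$ matrices *admissible* if its rows $w_i$ are independent and each is either constant or *free*. A free row satisfies $\|w_i\|\le B$ and $\mathrm E\|w_i\|^4\le2$. With $(w_i')$ an independent copy of $(w_i)$, define
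$$\beta=\sum_i\|\mathrm Ew_i\|^2,\qquad \mathcal E=\Big\{\sum_{i\text{ free}}\|w_i\|^4\le R/2\Big\},\qquad a(t)=\mathrm E\exp\Big(\sum_iw_i^\top tw_i'\Big).$$
Let $a_{\mathcal E}(t)$ be the last expectation restricted to the event that both copies lie in $\mathcal E$.

**Lemma A.3** *For admissible $\nu$, the probability $\nu(\mathcal E^c)$ is negligible, and $a_{\mathcal E}(t)\le\exp(\beta\|t\|+R\|t\|^2)$ for every $t$.*

**Proof** Since $e^x\le1+2x$ on $[0,1]$, Markov's inequality gives $\nu(\mathcal E^c)\le\exp\{-(R/2-4n)/B^4\}$. This is negligible by (A.2).

Put $x_i=w_i^\top tw_i'$. A constant row contributes a factor at most $\exp(\|t\|\|w_i\|^2)$. For free rows, the inequality $e^x\le x+e^{x^2}$ implies $e^{x-x^2}\le1+x+x^2$. Therefore
$$\mathrm Ee^{x_i-x_i^2}\le\exp\big(\|t\|\|\mathrm Ew_i\|^2+2\|t\|^2\big).$$
When both copies lie in $\mathcal E$, we have $\sum_{i\text{ free}}x_i^2\le R\|t\|^2/2$. Multiply these bounds and use $2n\le R/2$. □

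Let $f$ now denote the law of a block $z$ of the last row of $U$. It is centered. Let $g$ be the law of
$$r=\sum_m\varepsilon_m\sqrt{\lambda_m}\,u_m,$$
where $(\lambda_m,u_m)$ are the eigenpairs of $\operatorname{Cov}(z)$ and the $\varepsilon_m$ are independent random signs. Thus $r$ is symmetric and has the same covariance as $z$. Its squared length is the *constant* $\mathrm E\|z\|^2\le1$.

Let $\lambda$ be the restriction of $f-g$ to $\{\|z\|\le B\}$, and put $T_m=\int z^{\otimes m}d\lambda$. Then $\|f-g-\lambda\|_1\le B^{-\alpha}$, and
$$\|T_m\|\le B^{m-\alpha}\ \ (m\le2),\qquad \|T_3\|\le\chi+B^{3-\alpha},\qquad \|T_m\|\le2B^{m-4}\ \ (m\ge4).\tag{A.6}$$
Write $\nu_0$ for the point mass at the zero $n\times d'$ matrix. In a product such as $\nu\otimes f$, the second factor describes the last row.

**Lemma A.4** *We have $\|\nu_0\otimes(f-g)\|_*\lesssim1/R$. If all rows of $\nu$ are free and $\beta\le\sqrt R$, then*
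$$\|(\nu-\nu_0)\otimes(f-g)\|_*\lesssim\frac{\sqrt{\beta+n/R}}{R}+B^{-\alpha},\qquad \|(\nu-\nu_0)\otimes g\|_*\lesssim\sqrt{\beta+n/R}.$$

**Proof** Replace $f-g$ by $\lambda$, at cost $O(B^{-\alpha})$. Restrict $\nu$ to $\mathcal E$, at negligible cost. For the resulting version of $(\nu-\nu_0)\otimes(f-g)$, the right side of (A.5) is
$$\mathrm E\big[\{a_{\mathcal E}(t)-2\nu(\mathcal E)+1\}\,b(t)\big],\qquad b(t)=\iint e^{z^\top tz'}d\lambda\,d\lambda=\sum_m\frac{\langle T_m,t^{\otimes m}T_m\rangle}{m!}.$$
We have $|b(t)|\le4e^{B^2\|t\|}$ and $\beta+B^2\le2\sqrt R$. By Lemma A.3, the integrand is $O(e^{2R\|t\|^2})$. By (A.2) and (A.3), the region $\|t\|>B^{-2}$ therefore contributes a negligible amount.

For $\|t\|\le2B^{-2}$, Taylor expansion of $a_i(t)=\mathrm Ee^{w_i^\top tw_i'}$ gives
$$|a_i(t)-1|\le\|t\|\|\mathrm Ew_i\|^2+C\|t\|^2,\qquad |a_i(t)-a_i(-t)|\le2\|t\|\|\mathrm Ew_i\|^2+C\|t\|^3 .$$
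Recall that $n=o(R)$ and $\beta\le\sqrt R$. On $\|t\|\le B^{-2}$, it follows that $a(2t)^{1/2}\lesssim e^{2R\|t\|^2}$ and
$$\begin{aligned}|a(t)-1|&\lesssim(\beta\|t\|+n\|t\|^2)\,e^{2R\|t\|^2},\\ |a(t)-a(-t)|&\lesssim(\beta\|t\|+n\|t\|^3)\,e^{2R\|t\|^2}.\end{aligned}\tag{A.7}$$
Also $|a(t)-a_{\mathcal E}(t)|\le\{2\nu(\mathcal E^c)a(2t)\}^{1/2}$. Up to a negligible term, the expectation is thus
$$\mathrm E\big[\{a(t)-1\}\,b(t);\ \|t\|\le B^{-2}\big].$$

On this region, (A.6) gives $b(t)=b_3(t)+O(B^{-2\alpha}+\|t\|^4)$, where $b_3$ is odd and $|b_3(t)|\lesssim\|t\|^3$. By the symmetry of $t$, only the odd part of $a$ pairs with $b_3$. Now (A.3) and (A.7) bound the expectation by
$$O\big(\beta/R^2+n/R^3+B^{-2\alpha}\big).$$
This proves the bound for $(\nu-\nu_0)\otimes(f-g)$.

With $g$ in place of $\lambda$, use only $|b|\lesssim1$ on $\|t\|\le B^{-2}$. The expectation is then $O(\beta/\sqrt R+n/R)$. Finally,
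$$\|\nu_0\otimes\lambda\|_*^2\le\mathrm Eb(t)\lesssim B^{-2\alpha}+R^{-2},$$
and $B^{-\alpha}\le1/R$. □

A large training value can make the second moment in (A.5) exponentially large. The next lemma remains useful in that case.

**Lemma A.5** *Let $\nu$ be any admissible law, and put $\omega=R^{-1/2}+\beta/R$. Then*
$$\|\nu\otimes(f-g)\|_*\lesssim B^{-\alpha}+\chi\omega^{3/2}+\omega^2 .$$

**Proof** Condition $\nu$ on $\mathcal E$, at negligible cost. Fix $z$ with $\|z\|\le B$. Let $S$ have its first $n$ rows drawn from this conditioned law, and last row $z^\top$. Put $Y=S\Theta^\top+\sigma\Xi$.

Draw $(S^*,\Theta^*)$ from the conditional law of $(S,\Theta)$ given $Y$, conditionally independently of $(S,\Theta)$. Put $t^*=\Theta^\top\Theta^*/\sigma^2$. Let $\bar L$ be the average of $L_{S,\Theta}$ over $(S,\Theta)$. The joint law of the two pairs and $Y$ has density $L_{S,\Theta}L_{S^*,\Theta^*}/\bar L$ with respect to the product of the two priors and the law of $\sigma\Xi$. Moreover, $\mathrm P[\bar L(Y)\le\vartheta]\le\vartheta$ for every $\vartheta>0$.

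Split according to this event, and use (A.4) and Lemma A.3. For $x\ge\omega$,
$$\mathrm P[\|t^*\|\ge x]\le\vartheta+\frac4\vartheta\,\mathrm E\big[e^{(\beta+B^2)\|t\|+R\|t\|^2};\ \|t\|\ge x\big]\le\vartheta+\frac8\vartheta e^{-2Rx^2}.$$
The last step uses $\beta+B^2\le R\omega$ and (A.3). Taking $\vartheta=e^{-Rx^2}$ and integrating gives $\mathrm E\|t^*\|^m\lesssim\omega^m$ for $m\le4$.

Let $G$ be a measurable function with $|G|\le1$, and put $\tilde G(y)=\mathrm EG(y+\sigma\Xi)$. Write $\nabla^m\tilde G$ for the tensor of $m$-th derivatives in the last row. Bessel's inequality for Hermite polynomials gives $\|\nabla^m\tilde G\|\le\sqrt{m!}\,\sigma^{-m}$ everywhere.

Regard $H(z)=\mathrm E\tilde G(Y)$ as a function of $z$. For a unit vector $u$ and $m\le4$,
$$\begin{aligned}|\partial_u^mH(z)|&=\big|\mathrm E\big\langle\nabla^m\tilde G(Y),\,\mathrm E[(\Theta u)^{\otimes m}\mid Y]\big\rangle\big|\\&\le\sqrt{m!}\,\sigma^{-m}\big\{\mathrm E\langle\Theta u,\Theta^*u\rangle^m\big\}^{1/2}\\&=\sqrt{m!}\,\big\{\mathrm E(u^\top t^*u)^m\big\}^{1/2}\lesssim\omega^{m/2}.\end{aligned}$$
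This holds throughout $\|z\|\le B$. Taylor's formula and (A.6) yield
$$\Big|\int H\,d\lambda\Big|\lesssim\sum_{m\le3}\|T_m\|\,\omega^{m/2}+\omega^2\lesssim B^{-\alpha}+\chi\omega^{3/2}+\omega^2,$$
because $B^{m-\alpha}\omega^{m/2}\le B^{-\alpha}(1+B^4\omega^2)$. Take the supremum over $G$, and recall that $\|f-g-\lambda\|_1\le B^{-\alpha}$. □

### A.3 Proofs of the Main Results

**Proof of Theorem 3.1**

Let $W$ consist of the first $n$ rows of $U$, and let $z^\top$ be its last row. Write $W_k$ and $z_k$ for their blocks, $1\le k\le p'\le p$. Let $r=(r_k)$ have independent blocks constructed as above, independent of $U$. Put
$$v_k=\mathrm E\|z_k\|^2=\|r_k\|^2,\qquad s=\sum_kv_k=\operatorname{tr}\Sigma_j-2\sigma^2p\asymp p .$$
The law of $(W,r)$ does not depend on $\mathbf H$.

Let $\gamma(W_k,x)$ be the Gram matrix of the rows of $W_k$ followed by $x^\top$. If $e$ is the last basis vector of $\mathbb R^{n+1}$, then $\gamma(0,x)=\|x\|^2ee^\top$. Define
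$$\Gamma_k=\sum_{l\le k}\big\{\gamma(W_l,r_l)+(\|z_l\|^2-v_l)ee^\top\big\}+\sum_{l>k}\gamma(W_l,z_l),$$
so that $\Gamma_0=UU^\top$. Let $\Lambda_k$ be this sum with the term $l=k$ omitted and $v_kee^\top$ subtracted. Then $\Lambda_k$ is independent of $(W_k,z_k,r_k)$, and
$$\Gamma_{k-1}=\Lambda_k+\gamma(W_k,z_k)+\gamma(0,r_k),\qquad \Gamma_k=\Lambda_k+\gamma(W_k,r_k)+\gamma(0,z_k).\tag{A.8}$$

*Step 1: $\Lambda_k$ is positive semidefinite with high probability.* Let $x$ have blocks $r_l$ for $l<k$ and $z_l$ for $l>k$. Let $\Pi$ project onto the row space of $W_{-k}=(W_l)_{l\ne k}$. Then
$$\Lambda_k=\gamma(W_{-k},\Pi x)+\Big(\sum_{l\ne k}\|z_l\|^2-v_k-\|\Pi x\|^2\Big)ee^\top .$$
The variables $\|z_l\|^2$ are independent and nonnegative, with second moments at most one. Hence $\sum_{l\ne k}\|z_l\|^2-v_k\ge s/2$ except with probability $e^{-cp}$.

The blocks of $x$ are independent and centered, with bounded fourth moments. Given $W$, the variable $\|\Pi x\|^2$ therefore has mean at most $n$ and variance $O(\|\Pi\|^2)=O(n)$. By Chebyshev's inequality, it exceeds $s/2$ with probability $O(n/p^2)$. The probabilities that $\Lambda_k$ is not positive semidefinite thus sum to $o(1)$ over $k$.

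*Step 2: one replacement.* Fix a positive semidefinite value of $\Lambda_k$. Let $\nu,f,g$ be the laws of $W_k,z_k,r_k$. By (A.8), the conditional mean of $\Psi(\Gamma_{k-1})-\Psi(\Gamma_k)$ is the integral of $\Psi(\Lambda_k+S_1S_1^\top+S_2S_2^\top)$ against
$$\{\nu\otimes(f-g)\}\times\{\nu_0\otimes g\}-\{\nu\otimes g\}\times\{\nu_0\otimes(f-g)\}.$$
The integrand is symmetric in $S_1$ and $S_2$, so this integral vanishes when $\nu=\nu_0$. We may therefore replace $\nu$ by $\nu-\nu_0$. Lemma A.2 bounds the absolute value of the integral by
$$Q_k(\nu)=\|(\nu-\nu_0)\otimes(f-g)\|_*+\|(\nu-\nu_0)\otimes g\|_*\,\|\nu_0\otimes(f-g)\|_* .$$
This is a convex function of $\nu$.

*Step 3: summing the errors.* Let $w_i$ be the rows of $W_k$. Condition on $I=\{i:\|w_i\|>B\}$ and on $(w_i)_{i\in I}$. The conditional law is admissible, with the rows in $I$ constant. A row outside $I$ has conditional mean of norm at most $2\|\mathrm Ew_i\|+2B^{1-\alpha}$. The parameter $\beta$ of the conditional law therefore satisfies
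$$\beta\le V_k+\beta_k,\qquad V_k=\sum_{i\in I}\|w_i\|^2,\qquad \beta_k=8\sum_i\|\mathrm Ew_i\|^2+8n/p .$$
Here $\sum_k\beta_k\le8N=o(R)$.

If $I=\emptyset$ and $\beta_k\le\sqrt R$, Lemma A.4 bounds $Q_k$ of the conditional law by a constant times
$$\sqrt{\beta_k+n/R}\,/R+B^{-\alpha}.$$

In all other cases, use Lemma A.5, the first claim of Lemma A.4, and $1/R\le\omega^2$. They bound it by a constant times $B^{-\alpha}+\chi\omega^{3/2}+\omega^2$. In these cases,
$$\omega\lesssim\omega_k+\beta_k/R,\qquad \omega_k=\mathbf 1\{I\ne\emptyset\}\,(R^{-1/2}+V_k/R).$$
We have $\mathrm P[I\ne\emptyset]\le nB^{-\alpha}\le1$ and
$$\mathrm EV_k^2\le nB^{4-\alpha}+(nB^{2-\alpha})^2\le2nB^{4-\alpha}.$$
Since $B^4\le R$, these bounds and Hölder's inequality give
$$\mathrm E\omega_k^2\lesssim nB^{-\alpha}/R\le B^{-\alpha},\qquad \mathrm E\omega_k^{3/2}\lesssim nB^{-\alpha}R^{-3/4}.$$

By the Cauchy–Schwarz inequality,
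$$\sum_k\frac{\sqrt{\beta_k+n/R}}R\lesssim\frac{\sqrt{p(N+np/R)}}R\lesssim\sigma^{-6}\sqrt{N/p}.$$
Average over the conditioning, using the convexity of $Q_k$, and sum over $k$. Together with Step 1, this gives
$$|\mathrm E\Psi(\Gamma_0)-\mathrm E\Psi(\Gamma_{p'})|\lesssim\sigma^{-6}\sqrt{N/p}+pB^{-\alpha}+N/R+\chi\,pnB^{-\alpha}R^{-3/4}+o(1).\tag{A.9}$$
Since $n\le R\le p$, the term containing $\chi$ is at most $\chi p^{5/4}B^{-\alpha}$. By (A.1) and (A.2), the right side of (A.9) tends to zero.

*Step 4: only the length remains.* Put $\eta=\|z\|^2-s$. Then $\Gamma_{p'}=\gamma(W,r)+\eta ee^\top$, and $\eta$ is independent of $(W,r)$. Now let $\Pi$ project onto the row space of $W$, and put $\rho=s-\|\Pi r\|^2$. Choose measurably a unit vector $u$ orthogonal to this space, and define
$$\psi_{W,r}(x)=\Psi\big(\gamma(W,\Pi r+xu)\big),\qquad x\in\mathbb R .$$
The last row has independent $N(0,2\sigma^2)$ noise along $u$. So $\psi_{W,r}$ is a Gaussian smoothing of a $[0,1]$-valued function, and $|\psi_{W,r}^{(m)}|\lesssim\sigma^{-m}$ for $m\le3$.

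We have $\eta=O_P(\sqrt p)$ and $s-\rho=O_P(n)$. With probability tending to one, $\rho+\eta\ge0$, and then $\Psi(\Gamma_{p'})=\psi_{W,r}(\sqrt{\rho+\eta})$. Further,
$$\sqrt{\rho+\eta}-\sqrt\rho-\frac\eta{2\sqrt s}=O_P\big(n/p+p^{-1/2}\big)=o_P(\sigma).$$
Define
$$\varphi_p(y)=\mathrm E\,\psi_{W,r}\Big(\sqrt\rho+\frac{y\sqrt p}{2\sqrt s}\Big).$$
This function does not depend on $\mathbf H$, and $\mathrm E\Psi(\Gamma_{p'})=\mathrm E\varphi_p(\eta/\sqrt p)+o(1)$.

The variable $\eta$ is a sum of independent centered terms with bounded moments of order $\alpha/2\in(2,3]$. Replace them one at a time by Gaussian variables of equal variance. By Taylor's formula, this changes $\mathrm E\varphi_p(\eta/\sqrt p)$ by $O(\sigma^{-3}p^{1-\alpha/4})=o(1)$. Finally,
$$p\,\kappa(\mathbf H)=\operatorname{Var}\eta+8\sigma^2s+8\sigma^4p .$$
Since $\sigma\to0$ and $\kappa(\mathbf H)$ is bounded below, $N(0,p^{-1}\operatorname{Var}\eta)$ and $N(0,\kappa(\mathbf H))$ are $o(1)$ apart in total variation. Together with Lemma A.1 and (A.9), this proves the theorem. □

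**Proof of Theorem 3.2**

Apply Theorem 3.1 with $\mathbf H=\mathbf F_1$ and $\mathbf H=\mathbf F_2$. The same $\varphi_p$ serves both. Every sequence of ED based classifiers therefore has misclassification probability
$$\int\big\{\pi_1(1-\varphi_p)\phi_{\kappa_1}+\pi_2\varphi_p\phi_{\kappa_2}\big\}+o(1)\ \ge\ e_*+o(1).$$

For the upper bound, let $\boldsymbol\mu$ be the common mean, and write
$$\|\mathbf Z-\bar{\mathbf X}\|^2=\|\mathbf Z-\boldsymbol\mu\|^2-2(\mathbf Z-\boldsymbol\mu)^\top(\bar{\mathbf X}-\boldsymbol\mu)+\|\bar{\mathbf X}-\boldsymbol\mu\|^2 .$$
The last two terms have means $0$ and $\operatorname{tr}\Sigma/n$, and variances $O(p/n)$. If $n\to\infty$, Lyapunov's theorem shows that $T(\mathbf Z)$ converges in law to $N(0,\kappa_j)$ under $\mathbf F_j$. Hence the misclassification probability of $\delta_L$ tends to $e_*$. □

**Proof of Theorem 3.3**

We use the symmetrization, contraction, bounded differences and Efron–Stein inequalities (Boucheron et al., 2013). The preliminary centering and rotation only relabel $O$. We may therefore work in the original coordinates, with a maximizer $\hat O$ that is independent of $\mathbf Z$.

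Let $k$ be uniform on $\{1,\dots,p\}$, and let $y\sim N(0,1)$. Regard $\Lambda_O(\mathbf x)=\exp(\mathrm iy\,o_k^\top\mathbf x)$ as an element of the corresponding $L^2$ space, with its real inner product. Then $\langle\Lambda_O(\mathbf x),\Lambda_O(\mathbf x')\rangle=\bar h_O(\mathbf x,\mathbf x')$. Let $m_j(O)$ and $\hat m_j(O)$ be the population and sample means of $\Lambda_O$ in class $j$. The matrix $\hat O$ maximizes $\|\hat m_1(O)-\hat m_2(O)\|$.

*Separation.* The $\tau_k$ are bounded. By A3, a fixed positive fraction of them exceed a fixed positive constant. Pairs of laws on $\mathbb R$ with a common bound on their second moments form a weakly compact set. On this set, both $\tau_k$ and the Gaussian-weighted $L^2$ distance between characteristic functions are continuous. The latter vanishes only for equal laws, where $\tau_k=0$. Hence $\|m_1(I)-m_2(I)\|\ge a$ for some constant $a>0$ and all large $p$.

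*Uniform estimation.* For fixed $y$, apply symmetrization and contraction to the functions $\cos(y\,\cdot)-1$ and $\sin(y\,\cdot)$. This gives
$$\mathrm E\sup_{\|u\|=1}\Big|\frac1{n_1}\sum_ie^{\mathrm iyu^\top\mathbf X_i}-\mathrm Ee^{\mathrm iyu^\top\mathbf X_1}\Big|\lesssim|y|\sqrt{p/n_1},$$
and similarly for class 2. The supremum is at most $2$. Integrating over $y$, we obtain
$$\mathrm E\sup_O\|\hat m_j(O)-m_j(O)\|\lesssim(p/n_j)^{1/4}.$$
Changing one observation changes the last supremum by at most $2/n_j$. If $n_j\ge Cp$ with $C$ large, both suprema are therefore at most $a/8$ with probability tending to one. We work on this event.

*The discriminant.* Evaluate all quantities at $\hat O$, and put $w=\hat m_1-\hat m_2$. Then $\|w\|\ge3a/4$. The classifier follows the sign of
$$D(\mathbf z)=\big\langle w,\ \Lambda_{\hat O}(\mathbf z)-(\hat m_1+\hat m_2)/2\big\rangle .$$
Given the training data and $\hat O$, the mean of $D(\mathbf Z)$ under $\mathbf F_1$ is at least
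$$\|w\|\big(\|w\|/2-a/8\big)\ge3a^2/16 .$$
Under $\mathbf F_2$, it is at most $-3a^2/16$.

We can write $D(\mathbf z)=p^{-1}\sum_kg_k(\hat o_k^\top\mathbf z)$ with $|g_k'|,|g_k''|\le2$. Thus $\|\nabla D\|^2\le4/p$, and the Hessian of $D$ has operator norm at most $2/p$. Let $Z_{(l)}$ and $Z'_{(l)}$ be the blocks of two independent copies of $\mathbf Z$. The Efron–Stein inequality and Taylor's formula bound the conditional variance of $D(\mathbf Z)$ by a constant times
$$\frac1p\,\mathrm E\max_l\|Z_{(l)}-Z'_{(l)}\|^2+\frac1{p^2}\sum_l\mathrm E\|Z_{(l)}-Z'_{(l)}\|^4\lesssim p^{-1/2}.$$
Chebyshev's inequality completes the proof. □

**Proof of Corollary 3.4**

Part (b) follows from Theorem 3.3. Suppose (a) fails for every $c$. Then there are dimensions $p_m\uparrow\infty$ and sample sizes $n\le p_m/m$ for which $\Delta^*\le1/m$. Pass to a subsequence along which both $\kappa(\mathbf F_j)$ converge. Theorem 3.2, applied along this subsequence, gives a contradiction. □

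**Proof of Proposition 3.5**

Fix $b\in(1/2,2/\nu)$. Choose class 1 exactly when
$$\big|\,\|\mathbf Z-\mathbf X_1\|^2-\|\mathbf X_2-\mathbf X_1\|^2\big|\le p^b .$$
Under $\mathbf F_1$, the difference is $O_P(\sqrt p)$. Under $\mathbf F_2$, it is a sum of $p$ i.i.d. centered variables. Their right tail is asymptotic to a constant times $x^{-\nu/2}$, and their left tail is exponentially small. After division by $p^{2/\nu}$, the sum converges to a nondegenerate stable law, which has no atoms. Both error probabilities therefore tend to zero. □
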